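# A Tight Cubic Rate for Policy Mixtures in Multi Goal Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Contributions

1. This paper determines, up to absolute constants, the worst-case optimality gap of the best mixture of $K$ deterministic policies for dense and diverse goal coverage under concentrability. For large $K$ it has order $K^{-3}$.

   *Context:* Singh, Saket and Raghuveer (2025) prove $O(1/K)$ under a stronger assumption. Their algorithm learns from samples, whereas our construction uses the transition model.

2. This paper shows that neither their algorithm nor the pruning of a large optimal mixture guarantees this rate.

   *Context:* The worst-case rates of these two approaches are $K^{-1}$ and $K^{-2}$.

## Abstract

The DDGC algorithm of Singh, Saket and Raghuveer mixes $K$ greedy policies in order to visit goal states often and evenly. Under concentrability $C$, its optimality gap is $O(1/K)$ plus estimation errors. We determine how far the dependence on mixture size can be improved. With $V=1/(1-\gamma)$, the worst-case gap of the best mixture of $K$ deterministic stationary policies is
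$$\Theta\left(\min\left\{\frac1K,\ \frac{C}{K^2},\ \frac{C^2V}{K^3}\right\}\right),$$
with no dependence on the number of states or goals. The upper bound holds for all parameters. The lower bound uses two actions and holds for every $K$ when $\gamma\ge3/4$ and $4\le C\le2^V$. We also obtain a sharp approximate Carathéodory theorem for occupancy measures in total variation. Finally, without concentrability, the optimal exponent for $A$ actions and $\gamma>1/A$ is $1+2\log_A(1/\gamma)$.

## 1 Introduction

An agent that maximizes return has no reason to use more than one of its goals. To reward spreading out, Singh et al. (2025) propose the objective
$$\mathcal Z(\bar\pi)=\sum_{s\in\mathcal S^+}\Big(d[\bar\pi](s)-\tfrac12d[\bar\pi](s)^2\Big),$$
where $\mathcal S^+$ is the set of goals and $d[\bar\pi]$ is the discounted state distribution of a policy mixture. Their algorithm, DDGC, is a Frank–Wolfe method. Each iteration runs Fitted Q-Iteration and adds the resulting greedy policy to the mixture.

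The mixture size $K$ is therefore the number of action-value predictors that must be stored. One randomized stationary policy can always attain the optimum, but greedy policies are deterministic, and a value-based method randomizes by mixing them. The best gap achievable with $K$ deterministic policies limits every such method, however much data it has.

The $O(1/K)$ guarantee of DDGC looks optimal, because $K$ vertices cannot approximate the centre of a large simplex any better. But an MDP that realizes a large simplex at full scale has large concentrability. Singh et al. assume that concentrability is bounded, and use this only to control the offline RL step. We show that it also changes the geometry of the problem.

**Our Contributions.** Define
$$\Gamma(K)=\min\{1,C/K\}\cdot\min\{1,CV/K\}.$$
The rate in the abstract equals $\Gamma(K)/K$. It changes regime at $K=C$ and at $K=CV$.

Theorem 3.3 converts any policy or mixture into a mixture of $O(K)$ deterministic stationary policies with exactly the same return. The objective drops by $O(\Gamma(K)/K)$, and the state-action distribution moves by $O(\sqrt{\Gamma(K)})$ in total variation. Theorem 4.1 shows that both bounds are tight. Theorem 4.2 gives a nearly cubic lower bound even when the covering distribution must come from an executable policy.

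For fixed $\gamma\ge3/4$ and fixed $C\in[9,2^V]$, these results and Proposition 4.3 give the following comparison.

| How the $K$ policies are obtained | Worst-case gap |
|---|---|
| DDGC with exact estimates and exact planning | $\Theta(K^{-1})$ |
| Best reweighted subset of a given optimal mixture | $\Theta(K^{-2})$ |
| Best choice of deterministic policies | $\Theta(K^{-3})$ |

The cubic rate comes from one structural fact: under concentrability, every occupancy measure is an average along a path of deterministic policies whose total $\ell_1$ length is at most $2CV$.

### 1.1 Prior Works

**Policy Mixtures in Convex RL.** Hazan et al. (2019) and Zahavy et al. (2021) optimize concave functions of occupancy measures through repeated RL calls. Cai et al. (2021) study the number of stored policies. For squared distance objectives with $m$ measurements, they obtain error $O(1/K)$ after $K$ iterations while storing at most $m+1$ policies. Here $m$ is the number of goals. We know of no earlier bound for this problem that is faster than $1/K$ and independent of the number of goals.

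**Exact Splitting.** Feinberg and Rothblum (2012) write an occupancy measure as a mixture of deterministic stationary policies in which consecutive policies differ at one state. Dufour and Prieto-Rumeau (2025) study exact finite mixtures for finitely many criteria. These mixtures grow with the number of states or criteria. Our first step is a version of the Feinberg–Rothblum splitting. What we add is the bound on its length.

**Sparse Convex Approximation.** Maurey's argument (Pisier, 1981) gives squared error $O(1/K)$, which is tight for general polytopes (Jaggi, 2013; Mirrokni et al., 2017). Improving it by grouping nearby points is an idea of Makovoz (1996). Hayakawa et al. (2022) match leading coordinates exactly with nonnegative weights. Bansal (2019) combines exact constraints with the concentration of randomized rounding. Lemma 3.2 is an elementary second-moment statement in the spirit of these works.

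**Coverability.** The smallest concentrability coefficient over all data distributions is the coverability of Xie et al. (2023). They and Amortila et al. (2024) use it to control exploration. We use it to control mixture size.

## 2 Preliminaries

**MDP.** We consider a finite MDP with states $\mathcal S$, ordered actions $\mathcal A$, transition kernel $P$, start distribution $\rho_0$ and discount $\gamma\in(0,1)$. All policies are allowed. A deterministic stationary policy is a map $\sigma:\mathcal S\to\mathcal A$. A mixture draws one policy at the start of an episode and keeps it.

**Occupancy Measures.** Let
$$d[\pi](s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s,a_t=a),$$
extended linearly to mixtures. For any vector $x$ on state-action pairs, write $x(s)=\sum_ax(s,a)$. Occupancy measures satisfy the flow equation
$$x(s)=\theta(1-\gamma)\rho_0(s)+\gamma\sum_{s',a'}P(s\mid s',a')\,x(s',a')\tag{1}$$
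with $\theta=1$. Summing over $s$ shows that every nonnegative solution of (1) has $\|x\|_1=\theta$.

**Assumption 2.1** (Concentrability). There is a distribution $\nu$ on $\mathcal S\times\mathcal A$ such that $d[\pi]\le C\nu$ coordinatewise for every policy $\pi$.

Assumption 3.2 of Singh et al. requires this with $\nu=d[\bar\pi_k]$ for each iterate $\bar\pi_k$, so it implies Assumption 2.1. We write $c=C\nu$. Its entries sum to $C\ge1$.

### 2.1 Optimization Objective

The *goal vector* $g[\bar\pi]$ is the restriction of the state marginal of $d[\bar\pi]$ to $\mathcal S^+$. The return is $J=V\langle\mathbf 1,g\rangle$ and the objective is $\mathcal Z=\langle\mathbf 1,g\rangle-\frac12\|g\|_2^2$. For any two goal vectors,
$$\mathcal Z(g)-\mathcal Z(g')=\langle\mathbf 1-g,\,g-g'\rangle+\tfrac12\|g-g'\|_2^2.\tag{2}$$
The gap of a mixture is $h(\bar\pi)=\max\mathcal Z-\mathcal Z(\bar\pi)$. Let $h_K$ be the smallest gap among mixtures of at most $K$ deterministic stationary policies.

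## 3 Algorithm

> **Algorithm 1: Split and Sparsify**
>
> **Input:** the MDP, the vector $c$, a mixture $\bar\pi$, and an integer $k\ge1$.
>
> 1. Set $x\gets d[\bar\pi]$ and start an empty list.
> 2. While $x\ne0$:
>    - Let $\sigma(s)$ be the smallest action with $x(s,a)>0$, or the largest action of $\mathcal A$ if there is none.
>    - Let $p$ be the largest number with $p\,d[\sigma]\le x$.
>    - Append $(\sigma,p)$ to the list and set $x\gets x-p\,d[\sigma]$.
> 3. Cut the list into $k$ consecutive groups, each of weight $1/k$. Divide an entry into copies if a cut passes through it.
> 4. Reweight the list by Lemma 3.2, with the choices made in the proof of Theorem 3.3.
> 5. Return the resulting mixture $\bar\pi'$.

Step 2 never returns to an action that it has abandoned at a state. Concentrability bounds the total effect of all these changes.

**Lemma 3.1** (proved in Supplementary A). *Step 2 produces $(\sigma_1,p_1),\dots,(\sigma_n,p_n)$ with $n\le|\mathcal S||\mathcal A|$, $p_j>0$, $\sum_jp_j=1$ and $d[\bar\pi]=\sum_jp_jd[\sigma_j]$. For every state $s$, the action $\sigma_j(s)$ is nondecreasing in $j$. Under Assumption 2.1,*
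$$\sum_{j<n}\big\|d[\sigma_{j+1}]-d[\sigma_j]\big\|_1\le2CV.$$

The next lemma removes most of the list while preserving prescribed linear statistics.

**Lemma 3.2** (proved in Supplementary B). *Let $p$ be a probability vector whose indices form $k$ groups of weight $1/k$. Let $u_j$ be vectors in a Euclidean space, and let $b_j>0$ satisfy $b_j\ge\|u_j\|^2$. For any $m$ linear functionals of the weights, there is a probability vector $q$ with at most $2(k+m)$ nonzero entries that agrees with $p$ on these functionals and on the group weights, and satisfies*
$$\Big\|\sum_j(q_j-p_j)u_j\Big\|^2\le\frac2k\sum_jp_jb_j.$$

**Theorem 3.3.** *Under Assumption 2.1, Algorithm 1 returns a mixture $\bar\pi'$ of at most $4k+2$ deterministic stationary policies with*
$$J(\bar\pi')=J(\bar\pi),\qquad\mathcal Z(\bar\pi)-\mathcal Z(\bar\pi')\le\frac{3\Gamma(k)}k,\qquad\|d[\bar\pi']-d[\bar\pi]\|_1^2\le6\Gamma(k).$$
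*In particular, $h_K\le3^7\,\Gamma(K)/K$ for every $K\ge1$.*

*Proof.* Let $(\sigma_j,p_j)$ be the list after Step 3, and put $g=g[\bar\pi]$. For new weights $q$, write $e=\sum_j(q_j-p_j)d[\sigma_j]$. Call a state *heavy* if $c(s)>C/k$. At most $k-1$ states are heavy. In Lemma 3.2 we impose
$$\sum_{s\in\mathcal S^+}e(s)=0,\qquad\sum_{s\in\mathcal S^+}g(s)e(s)=0,\qquad e(s)=0\ \text{ for every heavy }s.$$
Thus $m\le k+1$, and $q$ has at most $4k+2$ nonzero entries. The first constraint preserves the return. By (2), the first two give
$$\mathcal Z(\bar\pi)-\mathcal Z(\bar\pi')=\tfrac12\sum_{s\in\mathcal S^+}e(s)^2.\tag{3}$$

*Case $k\le C$.* Here $\Gamma(k)=1$. Take $u_j=g[\sigma_j]$ with the usual norm, and $b_j=1$. Then (3) is at most $1/k$. Also $\|e\|_1^2\le4$.

*Case $k>C$.* Put $\Delta=\min\{1,CV/k\}$, so that $\Gamma(k)=C\Delta/k$. Use the norm
$$\|u\|_c^2=\sum_{s,a}\frac{u(s,a)^2}{c(s,a)},$$
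omitting coordinates where $c$ vanishes, since all occupancies vanish there. Let $j^\circ$ be the first index in the group of $j$, and take $u_j=d[\sigma_j]-d[\sigma_{j^\circ}]$. Group weights are preserved, so $\sum_j(q_j-p_j)u_j=e$.

Let $\ell_i$ be the $\ell_1$ length of the path inside group $i$. Lemma 3.1 gives $\sum_i\ell_i\le2CV$. Every occupancy lies between $0$ and $c$, so $|u_j|\le c$ coordinatewise. For $j$ in group $i$ this gives
$$\|u_j\|_c^2\le\|u_j\|_1\le\min\{2,\ell_i\}.$$
Take $b_j=\min\{2,\ell_i\}+\Delta$. Then
$$\sum_jp_jb_j=\frac1k\sum_i\min\{2,\ell_i\}+\Delta\le3\Delta,$$
and Lemma 3.2 yields $\|e\|_c^2\le6\Delta/k$.

By Cauchy–Schwarz, $\|e\|_1^2\le C\|e\|_c^2\le6\Gamma(k)$. Likewise, $e(s)^2\le c(s)\sum_ae(s,a)^2/c(s,a)$ for each state. Heavy states have $e(s)=0$, so
$$\sum_se(s)^2\le\frac Ck\|e\|_c^2\le\frac{6\Gamma(k)}k.$$
Together with (3), this proves the three claims about $\bar\pi'$.

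For the bound on $h_K$, take $\bar\pi$ optimal. If $K\ge6$, use $k=\lfloor(K-2)/4\rfloor\ge K/9$, for which $\Gamma(k)/k\le9^3\Gamma(K)/K$. If $K\le5$, then $h_K\le1$ and $\Gamma(K)/K\ge5^{-3}$. ∎

Given $d[\bar\pi]$, Algorithm 1 takes a number of arithmetic operations polynomial in $|\mathcal S|$, $|\mathcal A|$ and $k$. It needs the transition model, and it does not improve the sampling terms in the guarantee of Singh et al.

## 4 Lower Bounds

### 4.1 Tightness under Concentrability

The hard instance is a large binary tree that the agent enters with small probability. Rare entry keeps concentrability bounded, yet each deterministic policy can still select only one leaf. The leaves lead to overlapping goal distributions, which gives the correct joint dependence on $C$ and $V$.

**Theorem 4.1** (proved in Supplementary C). *Let $\gamma\ge3/4$, $4\le C\le2^V$ and $K\ge1$. For each statement below, some two-action MDP satisfying Assumption 2.1 makes it true.*

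1. *Every mixture of at most $K$ deterministic policies has gap at least $2^{-19}\Gamma(K)/K$.*
2. *Every such mixture $\bar\pi$ has $\|d[\bar\pi]-d[\pi_{\rm unif}]\|_1^2\ge2^{-19}\Gamma(K)$, where $\pi_{\rm unif}$ is the uniformly random policy.*

*The deterministic policies may depend on the entire history.*

In this parameter range, the mixture size necessary and sufficient for a small gap $\varepsilon$ is therefore
$$\Theta\Big(\min\big\{1/\varepsilon,\ (C/\varepsilon)^{1/2},\ (C^2V/\varepsilon)^{1/3}\big\}\Big).$$

Assumption 2.1 allows any distribution $\nu$, whereas DDGC gathers its data by running policies. Requiring $\nu$ to be an occupancy measure can raise the exponent by at most $O(1/C)$.

**Theorem 4.2** (proved in Supplementary D). *Let $\gamma\ge3/4$, $32\le C\le2^V$ and $K\ge1$. There is a two-action MDP satisfying Assumption 2.1 with $\nu=d[\pi_{\rm unif}]$ for which*
$$h_K\ge2^{-25}\,(8K)^{-94/C}\min\{1/K,\ C^2/K^3\}.$$

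### 4.2 Comparison with DDGC and Pruning

A better analysis of DDGC cannot give the cubic rate. Neither can a procedure that only selects and reweights policies from a given optimal mixture.

**Proposition 4.3** (proved in Supplementary E). *Fix $\gamma\in(0,1)$ and $K\ge1$. Both examples below satisfy Assumption 2.1 with $\nu=d[\pi_{\rm unif}]$.*

1. *There is a four-state MDP with $C=9$ and $h_1=0$, and an initialization, for which DDGC with exact occupancies and exact planning has gap at least $\gamma^2/(8K)$ after $K$ iterations.*
2. *There is an MDP with $C=4$ and $h_2=0$, and an optimal mixture of deterministic policies, such that every mixture of at most $K$ of those policies has gap at least $\gamma^2/(32K^2)$.*

Both exponents are tight. The first matches Lemma 3.1 of Singh et al. For the second, run Steps 3–5 directly on the given mixture. Taking $b_j=2$ in the second case of the proof of Theorem 3.3 gives loss at most $2C/k^2$.

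### 4.3 Without Concentrability

Without Assumption 2.1, the rate depends on how fast the agent can branch relative to discounting.

**Theorem 4.4** (proved in Supplementary F). *Fix $A\ge2$ and $\gamma\in(1/A,1)$, and put $\alpha=\log_A(1/\gamma)$. The supremum of $h_K$ over all finite MDPs with $A$ actions and discount $\gamma$ is $\Theta_{A,\gamma}(K^{-1-2\alpha})$.*

This exponent tends to $1$ as $\gamma\to1$. At long horizons, concentrability thus accounts for nearly all of the improvement in the exponent.

## 5 Conclusion

Under concentrability, the $1/K$ dependence on mixture size can be improved to $\min\{1/K,\ C/K^2,\ C^2V/K^3\}$, and in general no further. Two questions remain open. The first is how many trajectories are needed to learn a mixture of optimal size without a model. The second is the exact rate when $\nu$ must be an occupancy measure, where our bounds differ by a factor $O(V(8K)^{94/C})$.

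# Supplementary Materials

## A Proof of Lemma 3.1

**Decomposition.** The residual $x$ is always nonnegative and satisfies (1) with $\theta=\|x\|_1$. Suppose $x\ne0$, and let $U=\{s:x(s)>0\}$. By (1), $U$ contains the support of $\rho_0$ and every possible successor of a pair $(s,a)$ with $x(s,a)>0$.

The policy $\sigma$ chosen in Step 2 therefore stays in $U$ and uses only pairs in the support of $x$. Hence $p>0$, and by maximality of $p$ the subtraction removes at least one pair from that support. The loop ends within $|\mathcal S||\mathcal A|$ iterations and gives the stated decomposition. Supports only shrink, so $\sigma_j(s)$ is nondecreasing in $j$.

**Length.** Let $E_j=\{s:\sigma_j(s)\ne\sigma_{j+1}(s)\}$. Couple the trajectories of these two policies so that their state-action pairs agree before the first time $\tau$ at which they enter $E_j$. With $\gamma^\infty=0$,
$$\begin{aligned}\|d[\sigma_{j+1}]-d[\sigma_j]\|_1&\le2(1-\gamma)\sum_t\gamma^t\Pr(\tau\le t)=2\,\mathbb E\gamma^\tau\\&\le2\sum_t\gamma^t\Pr\nolimits_{\sigma_j}(s_t\in E_j)\le2V\sum_{s\in E_j}c(s,\sigma_j(s)).\end{aligned}$$
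By monotonicity, each state-action pair appears in the last sum for at most one $j$. Summing over $j$ gives at most $2VC$. ∎

## B Proof of Lemma 3.2

Let $Q$ be the polytope of nonnegative vectors that agree with $p$ on the group weights and the $m$ functionals. Every $q\in Q$ has $q_j\le1/k$. Define
$$\Phi(q)=\Big\|\sum_j(q_j-p_j)u_j\Big\|^2+2\sum_jb_jq_j\Big(\frac1k-q_j\Big).$$
The second term is nonnegative on $Q$, and $\Phi(p)\le\frac2k\sum_jp_jb_j$. It suffices to show that a support of size greater than $2(k+m)$ can be reduced without increasing $\Phi$.

Let $q\in Q$ have support $I$ with $|I|>2(k+m)$. The directions supported on $I$ that preserve all the equalities form a subspace $Y$ of dimension at least $|I|-k-m>|I|/2$.

Give $\mathbb R^I$ the inner product $\sum_jb_jy_jy_j'$. With respect to it, the positive semidefinite form $y\mapsto\|\sum_jy_ju_j\|^2$ has trace
$$\sum_{j\in I}\|u_j\|^2/b_j\le|I|<2\dim Y.$$
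Its restriction to $Y$ has no larger trace. So any orthogonal basis of $Y$ contains a vector $y$ with
$$\Big\|\sum_jy_ju_j\Big\|^2-2\sum_jb_jy_j^2<0.$$
The left side is the coefficient of $t^2$ in $\Phi(q+ty)$, so this function of $t$ is concave.

The feasible values of $t$ form a compact interval with $0$ in its interior. By concavity, one endpoint has value at most $\Phi(q)$. At that endpoint a coordinate in $I$ vanishes. Start from $q=p$ and repeat. ∎

## C Proof of Theorem 4.1

**Depth.** Let $N=2^D$ satisfy $4K\le N<8K$. Since $V\ge4$,
$$\log_2(16CV)\le4+V+\log_2V\le5V/2,\qquad\gamma^V\ge(3/4)^4.$$
Put $a=\log_2(1/\gamma)\in(0,1)$. Then $(16CV)^{-a}=\gamma^{\log_2(16CV)}\ge(3/4)^{10}>1/18$. Consequently,
$$\gamma^{D+1}\ge(16K)^{-a}\ge\tfrac1{18}(CV/K)^a\ge\tfrac1{18}\min\{1,CV/K\}.\tag{4}$$

**Parameters.** Set $\delta=2^{-8}\min\{1,CV/K\}$ and $p=\delta/\gamma^{D+1}$. By (4), $p<1$. Let $B$ be the largest power of two not exceeding $\min\{N,C/(16\delta)\}$, and put $L=N/B$. Since $B\ge\min\{N,C/(32\delta)\}$,
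$$\frac{\delta^2}L\ge\delta\min\Big\{\delta,\frac C{256K}\Big\}=2^{-16}\Gamma(K).\tag{5}$$

**The MDP.** Fix a matrix $M\in\{\pm1\}^{L\times n}$, to be chosen below. With probability $1-p$ the agent starts in an absorbing non-goal state. Otherwise it starts at the root of a binary tree of depth $D$, where the two actions select the two children.

Label the leaves by $(b,i)\in[B]\times[L]$. The goals are absorbing states $(b,j,\pm)$ with $b\in[B]$ and $j\in[n]$. From leaf $(b,i)$, either action draws $j$ uniformly and moves to $(b,j,M_{ij})$.

**Concentrability.** We bound $\sum_{s,a}\max_\pi d[\pi](s,a)$ in three parts.

- The absorbing non-goal state contributes at most $2\le C/2$.
- The tree contributes at most $2(1-\gamma)p\sum_{t=0}^D(2\gamma)^t\le8\delta N/V\le C/4$, using $2\gamma-1\ge1/2$.
- Each of the $2nB$ goals has two actions and occupancy at most $\delta/n$. The goals contribute at most $4B\delta\le C/4$.

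The total is at most $C$. Normalizing the coordinatewise maxima gives the required $\nu$.

**Goal vectors.** Let $q_{bi}$ be the probability of selecting leaf $(b,i)$, conditional on starting at the root. Then
$$g(b,j,\pm)=\frac\delta{2n}\sum_iq_{bi}(1\pm M_{ij}).$$
A deterministic policy selects one leaf, even if it uses the history. For a mixture of at most $K$ such policies, $q$ has at most $K$ nonzero entries.

**Part 1.** Let $M$ be the $L\times L$ Sylvester–Hadamard matrix. Orthogonality of its rows gives
$$\mathcal Z=\delta-\frac{\delta^2}{4L}\Big(\sum_b\Big(\sum_iq_{bi}\Big)^2+\|q\|_2^2\Big).$$
The expression in parentheses equals $1/B+1/N$ for uniform $q$. It is at least $1/B+1/K$ when $q$ has at most $K$ nonzero entries. The gap is therefore at least
$$\frac{\delta^2}{4L}\Big(\frac1K-\frac1N\Big)\ge\frac{\delta^2}{8LK},$$
and (5) gives the claim.

**Part 2.** Let the columns of $M$ be all $2^L$ sign vectors, and put $y_{bi}=q_{bi}-1/N$. Khintchine's inequality (Szarek, 1976) states that $\mathbb E|\langle y,\xi\rangle|\ge\|y\|_2/\sqrt2$ for a uniform sign vector $\xi$. Restricting to the goals and using $|u+v|+|u-v|\ge2|v|$, we get
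$$\|d[\bar\pi]-d[\pi_{\rm unif}]\|_1\ge\delta\sum_b\mathbb E|\langle y_b,\xi\rangle|\ge\frac\delta{\sqrt2}\sum_b\|y_b\|_2.$$
If $z_b\le L$ leaves with first label $b$ are unused, then $\|y_b\|_2\ge\sqrt{z_b}/N\ge z_b/(N\sqrt L)$. Since $\sum_bz_b\ge N/2$, the distance is at least $\delta/\sqrt{8L}$. Now apply (5). ∎

## D Proof of Theorem 4.2

**The MDP.** Keep $N$ and $D$ from Supplementary C. Use a binary tree of depth $D$ whose leaves are absorbing goals. Add a start state, two further absorbing goals, and an absorbing non-goal state.

Put $\epsilon=32/C\le1$. Let $\mu$ be the distribution on tree nodes that gives each node at depth $t$ the mass $\mu_t=\mu_0\gamma^t(1+\epsilon)^t$. Since $\sum_{t\le D}2^t\mu_t=1$ and $2\gamma(1+\epsilon)\ge3/2$,
$$\mu_0\ge\tfrac13\big(2\gamma(1+\epsilon)\big)^{-D}.$$
Set $p=\min\{1/2,\mu_0/\epsilon\}$. The start state has two actions.

- *Commit* moves to the root with probability $p$, and to each of the two further goals with probability $(1-p)/2$.
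- *Scatter* moves to a node drawn from $\mu$ with probability $1/8$, and otherwise to the absorbing non-goal state.

Let $\delta=p\gamma^{D+1}$, the total leaf occupancy after committing. We have $(1+\epsilon)^D\le N^{\epsilon/\ln2}\le(8K)^{47/C}$. Together with (4), this gives
$$\delta\ge\min\Big\{\frac{\gamma^{D+1}}2,\ \frac{\gamma(1+\epsilon)^{-D}}{3N\epsilon}\Big\}\ge2^{-10}(8K)^{-47/C}\min\{1,C/K\}.\tag{6}$$

**Concentrability.** Fix a tree node at depth $t$, with hitting time $\tau$. Its occupancy is a policy-independent multiple of $f=\mathbb E\gamma^{\tau-1}$. After committing, $f\le p\gamma^t\le\mu_t/\epsilon$. After scattering,
$$f\le\frac18\sum_{r\le t}\mu_r\gamma^{t-r}\le\frac{(1+\epsilon)\mu_t}{8\epsilon}\le\frac{\mu_t}\epsilon.$$
The uniform policy has $f\ge\mu_t/16$, so the ratio of state occupancies is at most $16/\epsilon=C/2$. Outside the tree, this ratio is at most $2$. Passing to state-action pairs costs a factor of $2$. Thus $d[\pi]\le C\,d[\pi_{\rm unif}]$ for every $\pi$.

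**Gap.** Let $g^*$ be the goal vector obtained by committing and then acting uniformly. It is constant on the leaves, so $\langle\mathbf 1-g^*,g[\sigma]\rangle$ has the same value for every committing policy. The two further goals alone contribute at least $\gamma/4$ to that value. For a scattering policy, the inner product is at most $\gamma/8$.

Take a mixture of at most $K$ deterministic policies, with goal vector $g$ and total weight $\eta$ on scattering policies. By (2), its gap is at least
$$\eta\gamma/8+\tfrac12\|g-g^*\|_2^2.$$
If $\eta\ge1/2$, this exceeds $1/32$. Otherwise, the committing policies select a set of at most $K$ leaves to which $g$ gives mass at least $\delta/2$. The vector $g^*$ gives this set mass at most $\delta K/N\le\delta/4$. Cauchy–Schwarz then gives $\|g-g^*\|_2^2\ge\delta^2/(16K)$.

In both cases the gap is at least $\delta^2/(32K)$, and (6) completes the proof. ∎

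## E Proof of Proposition 4.3

**Part 1.** At iteration $k$, exact DDGC finds an optimal policy for the reward $1-d[\bar\pi_{k-1}](s)$ on goals and $0$ elsewhere. It mixes this policy in with weight $2/(k+1)$.

Use a start state, two absorbing goals and an absorbing non-goal state. Put $\epsilon=\gamma/(4K)$. At the start, action $i\in\{1,2\}$ leads to goal $i$ with probability $1-\epsilon$, and otherwise to the non-goal state. Action $3$ leads to each goal with probability $1/2$. It is optimal, with $\mathcal Z=\gamma-\gamma^2/4$. Occupancy ratios against the uniform policy are at most $3$ for states and $9$ for pairs.

If the goal rewards are $r_1,r_2\le1$, the values of the three actions are proportional to $(1-\epsilon)r_1$, $(1-\epsilon)r_2$ and $(r_1+r_2)/2$. Whenever the goal occupancies differ by more than $2\epsilon$, the planner therefore chooses the action of the less visited goal.

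Initialize with action $2$, and put $w=\gamma(1-\epsilon)\ge3\gamma/4$. We claim that after $k\le K$ iterations only actions $1$ and $2$ have been used, and that their weights satisfy
$$q_1-q_2=\begin{cases}1/k,&k\text{ odd},\\-1/(k+1),&k\text{ even}.\end{cases}$$
This holds for $k=0$. If it holds for some $k<K$, the goal occupancies differ by at least $w/K>2\epsilon$. The planner chooses the lighter of actions $1$ and $2$, and the update with weight $2/(k+2)$ gives the formula for $k+1$.

The final mixture has total goal mass $w$, so its objective is at most $w-w^2/4$. Its gap is at least $(\gamma-w)/2=\gamma^2/(8K)$.

**Part 2.** Let $N\in[2K,4K)$ be a power of two. The agent starts uniformly in one of $N-1$ states. From state $j$, action $\pm$ leads to the absorbing goal $(j,\pm)$. Occupancy ratios against the uniform policy are at most $4$. All policies have goal mass $\gamma$, so the uniform goal vector is optimal. The equal mixture of the two constant policies attains it.

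Delete the all-ones column from the $N\times N$ Sylvester–Hadamard matrix, and regard its rows $v_1,\dots,v_N$ as policies. They sum to zero, so their uniform mixture is also optimal. By (2), weights $q$ on at most $K$ of them have gap
$$\frac{\gamma^2}{4(N-1)^2}\Big\|\sum_iq_iv_i\Big\|_2^2=\frac{\gamma^2\,(N\|q\|_2^2-1)}{4(N-1)^2}\ge\frac{\gamma^2}{8NK}\ge\frac{\gamma^2}{32K^2}.\qquad∎$$

## F Proof of Theorem 4.4

**Lower bound.** Start at the root of a complete $A$-ary tree with $N=A^D\in[2K,2AK)$ leaves, all absorbing goals. A leaf distribution $q$ has objective $\gamma^D-\frac12\gamma^{2D}\|q\|_2^2$. Hence
$$h_K\ge\tfrac12N^{-2\alpha}\Big(\frac1K-\frac1N\Big)\ge\frac{(2AK)^{-2\alpha}}{4K}.$$

**Upper bound.** Constants here may depend on $A$ and $\gamma$. Run Steps 1–3 of Algorithm 1 on an optimal mixture, with $k=A^T$ for an integer $T\ge0$.

Let $d_t[\sigma]$ be the law of $s_t$, and put $c_t=A^td_t[\pi_{\rm unif}]$. Then $d_t[\sigma]\le c_t$ for every $\sigma$, and the entries of $c_t$ sum to $A^t$. Each state belongs to at most $A-1$ of the sets $E_j$ from Supplementary A. The same coupling gives
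$$\sum_j\|d_t[\sigma_{j+1}]-d_t[\sigma_j]\|_1\le2\sum_{r<t}\sum_j\sum_{s\in E_j}c_r(s)\le2(A-1)\sum_{r<t}A^r\le2A^t.\tag{7}$$

In Lemma 3.2, impose the two constraints that yield (3). Also preserve $\sum_jq_jd_t[\sigma_j](s)$ whenever $t<T$ and $c_t(s)>\gamma^{T-t}$. The number of these extra constraints is at most
$$\sum_{t<T}A^t\gamma^{t-T}\le\frac k{A\gamma-1}.$$
The resulting mixture thus has $O(k)$ policies.

Let $w_{jt}$ be $d_t[\sigma_j]-d_t[\sigma_{j^\circ}]$ with the preserved coordinates set to zero. Take $u_j=(1-\gamma)\sum_t\gamma^tw_{jt}$. Under the constraints, $\sum_j(q_j-p_j)u_j$ equals the error in the discounted state distribution.

For $t<T$, we have $\|w_{jt}\|_\infty\le\gamma^{T-t}$, and (7) gives $\sum_jp_j\|w_{jt}\|_1\le2A^t/k$. Therefore
$$\sum_jp_j\|w_{jt}\|_2^2\le2(\gamma/A)^{T-t}.$$
For $t\ge T$, this sum is at most $2$. Minkowski's inequality now gives
$$\Big(\sum_jp_j\|u_j\|_2^2\Big)^{1/2}\le\sqrt2\,\gamma^T\Big(1+\sum_{i\ge1}(A\gamma)^{-i/2}\Big)=O(\gamma^T).$$

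Apply Lemma 3.2 with $b_j=\|u_j\|_2^2+\gamma^{2T}$. By (3), the gap is $O(\gamma^{2T}/k)=O(k^{-1-2\alpha})$. For large $K$, choose the largest $T$ whose support bound is at most $K$, so that $k=\Theta(K)$. The finitely many smaller values of $K$ are covered by $h_K\le1$. ∎
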